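# Square-Root Regret for Adaptive Labor Staffing: Bandit Convex Optimization over the Integers

Claude

*Autonomous unpublished manuscript*

## Abstract

Staffing levels are integers, workloads change from week to week, and only the roster actually used can be observed. We study this problem for rosters that are the integer points of a convex subset of $[0,W]^N$. The weekly mean cost and mean service level shortfalls are bounded convex functions that may change adversarially. We give an algorithm that uses one roster per week and has expected regret
$$(C\log 2N)^{3N/2}\,\sqrt{T}\,\log^{3/2}(WT)$$
over $T$ weeks, where $C$ is an absolute constant. The benchmark is any fixed roster whose mean shortfalls meet their targets every week. If such a roster exists, the expected aggregate violation obeys the same bound up to one more logarithm, with no Slater condition. To our knowledge, regret of order $\sqrt T\,\mathrm{polylog}(WT)$ was not known for general convex costs on the integers in any dimension $N\ge2$, even without constraints. The main tool is a balanced projection that replaces any distribution on rosters by a small set of integer test points. We also prove a lower bound of order $3^{N/2}N^{-3/2}\sqrt T$ on the full grid for large $T$. Exponential dependence on the dimension is therefore necessary, in contrast with the continuous problem. The results concern the number of observations, and we do not claim computational efficiency.

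## 1 Introduction

A service system assigns a number of workers to each of $N$ shift and skill combinations. We call this integer vector a *roster*. The manager wants a low operating cost while meeting service level agreements (SLAs) that are aggregated over time. Performance has no closed form, so a roster must be simulated or deployed to be evaluated.

Prashanth et al. (2013) formulate this task as a constrained Markov cost process. They tune a continuous parameter by simultaneous perturbation, project it randomly onto the integers, and update Lagrange multipliers by dual ascent. Their analysis is asymptotic and local, and it concerns a fixed workload. Their motivation, however, is a workload that changes weekly. This raises the following question.

*Can a manager who observes one integer roster per week compete with the globally best SLA-compliant roster under changing workloads, without trying a substantial part of the $(W+1)^N$ rosters?*

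Some structure is needed, and we assume convexity. For real-valued decisions this is bandit convex optimization, where regret $\mathrm{poly}(N)\sqrt T$ is attainable up to logarithms. Rounding does not transfer this result to the integers. The functions $|x_1-x_2|$ and $|x_1+x_2-1|$ both vanish at $(\frac12,\frac12)$, but at every integer point one of them is at least $1$. No rounding rule, however smooth, is unbiased for both, and a bias is paid every week. Treating rosters as unrelated arms avoids the bias, but puts the factor $(W+1)^{N/2}$ in the regret.

We answer the question affirmatively by changing what is projected. Our algorithm, *SABLE (Staff Allocation by Balanced Lattice Exploration)*, keeps a distribution over all rosters and projects the whole distribution onto a few of them.

### 1.1 Contributions to theory and methodology

**A balanced projection (Theorem 2).** For any distribution on rosters we construct at most $(C\log 2N)^{3N}\log W\log T$ integer test points. The values of any nonnegative convex function at these points give a linear lower bound on its value at every roster. The average of these bounds is, up to a missing mass $1/T$, the cost of playing a certain distribution on the test points. The construction does not depend on the function.

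**Square-root regret with SLAs (Theorem 5).** Suppose the cost and the $m$ constraint functions are convex with values in $[0,1]$, and the observations are bounded and unbiased. Against any compliant plan made of at most $S$ constant blocks, with $S$ known, SABLE has expected regret at most
$$(C\log 2N)^{3N/2}\sqrt{ST}\,\log^{3/2}(WT).$$
Its expected aggregate violation is at most $\log(mT)$ times this bound. On the full grid the dependence on $W$ can be removed altogether (Corollary 6).

**An exponential lower bound (Theorem 8).** On the full grid with $W\ge2$ and large $T$, every algorithm has regret at least $\sqrt{3^NT}/(32(N+1)^{3/2})$ for some fixed convex cost. Thus $\sqrt T$ is optimal up to logarithms, and the exponent in our dimension factor is optimal up to a factor $O(\log\log N)$.

### 1.2 Contributions to practice

The guarantee needs no smoothness, no model of how the workload drifts, and no strictly feasible roster. If the mean observations are only within a known distance $\beta$ of convex functions, the regret grows by at most $20\beta T$, in every dimension. This also covers the transient bias of a continuously running simulation (Corollary 7).

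Our constants are large, and SABLE stores one weight per roster. The results describe what can be learned from a given number of observations, and we report no experiments. Convexity is an assumption, and we do not claim that the particular cost function of Prashanth et al. satisfies it.

## 2 Related Work

### 2.1 Service Systems

Atlason et al. (2004) and Cezik and L'Ecuyer (2008) staff call centers by applying cutting planes to a sampled problem, relying on concavity of service levels. Prashanth et al. (2013) update the roster along a running simulation. In all three works the workload model stays fixed during the optimization.

### 2.2 Stochastic Optimization

For adversarial convex costs on a continuous domain, regret of order $\sqrt T$ up to logarithms was proved by Bubeck et al. (2015) in one dimension and by Bubeck and Eldan (2016) in general. Recent bounds on the dimension factor are $N^{3/2}$ from above (Bakhtiari et al., 2026) and $N^{4/3}$ from below (Rajaraman and Han, 2026). All these algorithms evaluate fractional points.

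The closest precursor of our projection is the kernel of Bubeck, Eldan and Lee (2021). It uses a random point whose law is unchanged when the point is averaged with a draw from the current weights. That law is a generalized Bernoulli convolution, which generally does not live on the lattice. We keep their idea of invariance, and realize it by a Markov chain on a small set of integer points.

On discrete domains, Hazan and Kale (2012) treat online submodular minimization, and Zhang et al. (2020a,b) treat fixed $L^\natural$-convex costs with noise. For these special classes a cost-independent rounding reproduces the convex extension. The example in Section 1 rules this out for general convex costs.

For a fixed general convex cost observed exactly at integer points, Larson et al. (2021) give a method based on secant lower bounds. Veselov et al. (2020) use $2^{O(N^2\log N)}\log W$ comparisons. These methods discard regions permanently, so they do not apply to changing costs. Chirkov et al. (2019) prove a comparison lower bound with base $3$ for a larger function class. Our lower bound uses the same idea of hiding one point in a ternary cube.

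We use several other known ideas:

- exponential weights (Auer et al., 2002) with fixed share (Herbster and Warmuth, 1998);
- exponentially growing multipliers (Sinha and Vaze, 2024), which we combine with a running-maximum potential in the style of Azéma and Yor (1979);
- the dichotomy between flat and wide bodies (Lenstra, 1983), in the form proved by Reis and Rothvoss (2023);
- the choice of a densest substructure, as in spread arguments (Alweiss et al., 2021).

Section 3 formulates the problem and Section 4 gives the algorithm. Section 5 states the steps of the analysis, and Section 6 states the lower bound. All proofs are in the appendix.

## 3 Problem Formulation

### 3.1 Constrained Cost Process

Fix integers $N,m\ge1$, $W\ge2$ and $T\ge3$. The admissible rosters form a nonempty set
$$\mathcal D\subseteq\{0,\dots,W\}^N\quad\text{with}\quad \mathcal D=\operatorname{conv}(\mathcal D)\cap\mathbb Z^N .$$
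This allows any known convex restriction, such as a headcount limit. A function on $\mathcal D$ is *convex* if it is the restriction of a convex function on $\operatorname{conv}(\mathcal D)$. Logarithms are natural unless a base is shown.

Week $t=1,\dots,T$ proceeds as follows.

- The environment chooses hidden functions $f_{t,0},\dots,f_{t,m}:\mathcal D\to[0,1]$, possibly depending on the past. Here $f_{t,0}$ is the cost and $f_{t,j}$ is the shortfall for SLA $j$, such as the fraction of late requests.
- The manager draws a roster $\theta_t\in\mathcal D$.
- The manager observes $Y_{t,0},\dots,Y_{t,m}\in[0,1]$, which are noisy values of these functions at $\theta_t$.

Let $\mathcal F_t$ be the history just before $\theta_t$ is drawn, including the functions of week $t$. SLA $j$ has a known target $b_j\in[0,1]$. The unconstrained problem corresponds to $m=1$ and $b_1=1$.

### 3.2 The Objective

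A *compliant $S$-plan* is a deterministic sequence $v_1,\dots,v_T\in\mathcal D$ that consists of at most $S$ constant blocks and satisfies $f_{t,j}(v_t)\le b_j$ almost surely, for all $t$ and all $j\ge1$. This is a condition on means, so the realized shortfall of the plan may exceed its target in individual weeks. We want to bound both
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\big(f_{t,0}(\theta_t)-f_{t,0}(v_t)\big),\qquad
\mathrm{Viol}=\mathbb E\max_{1\le j\le m}\ \max_{0\le t\le T}\ \sum_{s=1}^t\big(Y_{s,j}-b_j\big).$$

### 3.3 A Balanced Projection Operator

Let $\pi$ be a positive probability vector on $\mathcal D$. A *balanced projection* of $\pi$ consists of a test set $Z\subseteq\mathcal D$ and nonnegative matrices $A,B$, indexed by $\mathcal D\times Z$, with three properties.

**(P1)** For each $v\in\mathcal D$, $\ \sum_xA(v,x)=\sum_xB(v,x)\le1$.

**(P2)** For each $x\in Z$, $\ \sum_v\pi(v)A(v,x)=\sum_v\pi(v)B(v,x)$. This common value $q(x)$ satisfies $q(Z)\ge1-1/T$.

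**(P3)** For every nonnegative convex $f$ and every $v\in\mathcal D$,
$$\sum_{x\in Z}\big(2A(v,x)-B(v,x)\big)f(x)\le f(v).$$

Property (P3) is extrapolation. If $p$ is the midpoint of $v$ and $u$, then $2f(p)-f(u)\le f(v)$. Property (P2) says that each test point serves as a midpoint exactly as often as it serves as a far endpoint. The $\pi$-average of the lower bounds in (P3) is therefore $\sum_xq(x)f(x)$.

The choice $Z=\mathcal D$ with $A$ and $B$ the identity always works. The difficulty is to make $Z$ small.

### 3.4 Assumptions

**(A1)** Every $f_{t,j}$ is convex.

**(A2)** For a known $\beta\ge0$, $\ \big|\mathbb E[Y_{t,j}\mid\mathcal F_t,\theta_t]-f_{t,j}(\theta_t)\big|\le\beta$ for all $t$ and $j$.

**(A3)** The numbers $T$ and $S$ are known, and a compliant $S$-plan exists.

We use two published results from geometry. For a full-rank lattice $\mathbb L$ and a convex body $Q$ in $\mathbb R^n$, the *covering radius* is $\mu=\min\{r\ge0:\mathbb L+rQ=\mathbb R^n\}$.

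**Fact A** (Reis and Rothvoss, 2023). *There are numbers $1\le\kappa_N=O(\log^3 2N)$ with the following property. For $1\le n\le N$ and any $\mathbb L,Q$ as above, there is an orthogonal projection $\Pi$ of some rank $d\ge1$ such that $\Pi\mathbb L$ is a lattice and*
$$\operatorname{vol}_d(\Pi Q)\le(\kappa_N/\mu)^d\det(\Pi\mathbb L).$$

**Fact B** (Milman and Pajor, 2000). *If a convex body $Q\subset\mathbb R^n$ has centroid $0$, then $\operatorname{vol}(Q\cap-Q)\ge2^{-n}\operatorname{vol}(Q)$.*

We express our bounds through $\kappa_N$, so that improvements of Fact A carry over. One such improvement is $\kappa_N=O(\log^{3/2}2N)$, due to Letwin, Reis and Rothvoss (see Augustino and Chakrabarti, 2026). Set
$$H=8N\log(NW)\,(4800\kappa_N)^N,\qquad K=50^N\lceil H\log T\rceil,\qquad \ell=\log(T|\mathcal D|),$$
$$X=\sqrt{KST\ell},\qquad R=16X+5\beta T .$$
For an absolute constant $C$, we have $K\le(C\kappa_N)^N\log W\log T$ and
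$$X\le(C\kappa_N)^{N/2}\sqrt{ST}\,\log^{3/2}(WT).\tag{1}$$

## 4 Our Algorithm

SABLE has a primal recursion for a distribution $\pi_t$ on $\mathcal D$ and a dual recursion for the multipliers. Their step sizes are
$$\eta=\sqrt{S\ell/(KT)},\qquad \alpha=1/(4R).$$
If $T<4KS\ell$, then $R>T$ and our upper bounds hold for any choice of rosters. We therefore assume $T\ge4KS\ell$, which gives $\eta K\le\frac12$.

### 4.1 Multipliers

Let $G_{t,j}=\sum_{s\le t}(Y_{s,j}-b_j)$ and $\bar G_{t,j}=\max_{0\le s\le t}G_{s,j}$, with $G_{0,j}=0$. Define
$$\lambda_{t,j}=\frac1m\exp\big(2\alpha G_{t-1,j}-\alpha\bar G_{t-1,j}\big),\qquad
\Lambda_t=1+\frac1m\sum_{j=1}^m\exp\big(\alpha\bar G_{t-1,j}\big).$$
The scale $\Lambda_t$ is $\mathcal F_t$-measurable and nondecreasing. It satisfies $\Lambda_t\ge2$ and $\Lambda_t\ge1+\sum_j\lambda_{t,j}$. Hence the normalized Lagrangian and its observation,
$$L_t=\frac{f_{t,0}+\sum_{j\ge1}\lambda_{t,j}f_{t,j}}{\Lambda_t},\qquad
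Y_t=\frac{Y_{t,0}+\sum_{j\ge1}\lambda_{t,j}Y_{t,j}}{\Lambda_t},$$
take values in $[0,1]$. The function $L_t$ is convex.

### 4.2 Update Rule of SABLE

Let $\pi_1$ be uniform. In week $t$, do the following.

1. Compute a balanced projection $(Z,A,B)$ of $\pi_t$ with $|Z|\le K$, using Theorem 2 with fixed tie-breaking rules.
2. Draw $\theta_t\in Z$ with probabilities
$$r(x)=(1-\eta|Z|)\,\frac{q(x)}{q(Z)}+\eta ,$$
and observe $Y_{t,0},\dots,Y_{t,m}$.
3. For every $v\in\mathcal D$, set
$$\widehat L_t(v)=\big(2A(v,\theta_t)-B(v,\theta_t)\big)\,\frac{Y_t}{r(\theta_t)} .$$
4. Update
$$\pi_{t+1}(v)=\Big(1-\frac1T\Big)\frac{\pi_t(v)e^{-\eta\widehat L_t(v)}}{\sum_u\pi_t(u)e^{-\eta\widehat L_t(u)}}+\frac1{T|\mathcal D|}.$$

## 5 Notes on Convergence

### Step 1: A small lattice set surrounded by mass

For $p\in Z\subseteq\mathcal D$, define
$$V_p(Z)=\{v\in\mathcal D:\ 2p-v\in\operatorname{conv}Z\}.$$
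These are the rosters reached by extrapolating from $Z$ through $p$. We need a set $Z$ for which *every* one of these sets is heavy.

**Lemma 1.** *Let $w$ be a nonnegative measure on $\mathcal D$ with $w(\mathcal D)>0$. There is a nonempty $Z\subseteq\mathcal D$ with $|Z|\le50^N$ such that $w(V_p(Z))\ge w(\mathcal D)/H$ for every $p\in Z$.*

### Step 2: Existence of the projection

From $p\in Z$, draw $v\in V_p(Z)$ and move to a random point of $Z$ with mean $2p-v$. A stationary law of this chain balances midpoints against endpoints. By Lemma 1, the chain can carry a fraction $1/H$ of the mass, whatever its stationary law is. We then repeat on the remaining mass.

**Theorem 2.** *Every positive probability vector on $\mathcal D$ has a balanced projection with $|Z|\le K$.*

### Step 3: Analysis of the $\pi$-recursion

**Lemma 3.** *Under (A1) and (A2), every deterministic sequence $(v_t)$ in $\mathcal D$ with at most $S$ constant blocks satisfies*
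$$\mathbb E\sum_{t=1}^T\Lambda_t\big(L_t(\theta_t)-L_t(v_t)\big)\le(15X+4\beta T)\,\mathbb E\Lambda_{T+1}.$$

### Step 4: Analysis of the $\lambda$-recursion

**Lemma 4.** *On every sample path,*
$$\sum_{t=1}^T\sum_{j=1}^m\lambda_{t,j}(Y_{t,j}-b_j)\ge\frac{\Lambda_{T+1}-3}{2\alpha}-2\alpha T\Lambda_{T+1}.$$

### Step 5: The global guarantee

**Theorem 5.** *Under (A1)–(A3), and against every compliant $S$-plan, SABLE satisfies*
$$\mathrm{Reg}\le4R,\qquad \mathrm{Viol}\le4R\log(mT).$$
*Here $R=16X+5\beta T$, and $X$ obeys (1).*

**Corollary 6.** *Assume (A1)–(A3), $\mathcal D=\{0,\dots,W\}^N$ and $W>T$. Then SABLE, run on a subgrid with slightly relaxed targets, attains the bounds of Theorem 5 with $W$ replaced by $T$ in (1) and with $2$ added to each bound.*

We now return to the stationary model of Prashanth et al. Let the system be a Markov chain whose transition kernel depends on the roster, with single-stage functions scaled to $[0,1]$. Let $J_0(\theta),\dots,J_m(\theta)$ be their steady-state means.

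**Corollary 7.** *Suppose that every $J_j$ is convex and that some roster satisfies $J_j\le b_j$ for all $j\ge1$. Let $J^*$ be the least value of $J_0$ over such rosters. Suppose also that, for a known integer $t_{\rm mix}$ and for every roster and initial state, the law after $k$ steps is within $2^{-\lfloor k/t_{\rm mix}\rfloor}$ of stationarity in total variation. Then one trajectory of $Tt_{\rm mix}\lceil\log_2T\rceil$ steps yields rosters $\theta_1,\dots,\theta_T$ with*
$$\frac1T\sum_t\mathbb EJ_0(\theta_t)\le J^*+\frac{4R}T,\qquad
\frac1T\sum_t\mathbb EJ_j(\theta_t)\le b_j+\frac{4R\log(mT)+1}T\quad(j\ge1),$$
*where $R$ is evaluated at $S=1$ and $\beta=1/T$.*

The comparison here is with the global integer optimum. The constraints hold on average over the rosters used, and need not hold for each of them.

## 6 A Lower Bound

Every function on $\{0,1\}^N$ is convex, so the problem contains a bandit with $2^N$ arms. Once three staffing levels are allowed, it contains one with nearly $3^N$ arms.

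**Theorem 8.** *Let $\mathcal D=\{0,\dots,W\}^N$ with $W\ge2$, and let $T\ge3^NN^2W^2$. For every algorithm there is an unconstrained instance, with a time-invariant convex cost and unbiased Bernoulli observations, on which the regret against the best fixed roster is at least*
$$\frac{\sqrt{3^NT}}{32\,(N+1)^{3/2}} .$$

## 7 Conclusions

For bounded convex costs in any fixed dimension, the restriction to integer rosters preserves the $\sqrt T$ regret rate up to logarithms. This holds under adversarially changing workloads and aggregate SLAs. The price of integrality lies in the dimension, where a polynomial factor becomes at least exponential.

We have not determined that factor exactly. It lies between $3^{N/2}/\mathrm{poly}(N)$ and $(C\kappa_N)^{N/2}$. Since $\kappa_N$ must grow at least logarithmically (Kannan and Lovász, 1988), a regret factor $2^{O(N)}$ would need a different proof of Lemma 1. Another direction is to implement the projection without storing all the weights.

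## Appendix: Convergence Analysis

### Proof of Lemma 1

Write $\kappa=\kappa_N$.

**Choosing a subspace.** Restrict $w$ to a heaviest residue class modulo $2$, and call the restriction $w'$. Choose an affine subspace $E\subseteq\mathbb R^N$ that maximizes $w'(E)(6\kappa)^{-\dim E}$. This quantity takes finitely many values, so a maximizer exists. Put $n=\dim E$ and $a=w'(E)$. Comparison with $\mathbb R^N$ gives
$$a\ge(12\kappa)^{-N}w(\mathcal D).\tag{2}$$
Maximality also gives
$$w'(E')\le(6\kappa)^{-d}a\quad\text{for every affine }E'\subset E\text{ of codimension }d\text{ in }E.\tag{3}$$
If $n=0$, then $Z=E$ proves the lemma, because $p\in V_p(\{p\})$. Assume from now on that $n\ge1$.

Let $U_0=E\cap\operatorname{supp}w'$. Call $U\subseteq U_0$ *large* if $w(U)>a/2$. By (3), every large set affinely spans $E$. In particular, the points of our residue class in $E$ form a translate $\mathbb L'$ of a lattice $\mathbb L$ of rank $n$. All volumes below are taken in $E$.

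**The hull of a large set contains a deep lattice point.** Let $U$ be large and $Q=\operatorname{conv}U$. Take the centroid of $Q$ as the origin of $E$. We claim that the covering radius $\mu$ of $(\mathbb L,Q)$ is less than $\frac12$.

Suppose $\mu\ge\frac12$, and take $\Pi$ and $d$ from Fact A. The translates of $\mu\Pi Q$ by $\Pi\mathbb L$ cover the range of $\Pi$. Hence $\mu\Pi Q$ contains a measurable fundamental domain $F$ of $\Pi\mathbb L$. The sets $y+F$, for $y\in\Pi\mathbb L'\cap\Pi Q$, are disjoint and lie in $(1+\mu)\Pi Q$. Therefore
$$|\Pi\mathbb L'\cap\Pi Q|\le(1+\mu)^d\,\frac{\operatorname{vol}_d(\Pi Q)}{\det(\Pi\mathbb L)}\le\Big(\frac{(1+\mu)\kappa}{\mu}\Big)^d\le(3\kappa)^d .$$
So $U$ lies in at most $(3\kappa)^d$ affine subspaces of codimension $d$. By (3), $w(U)\le2^{-d}a\le a/2$. This contradiction proves the claim.

Every translate of $\mu Q$ meets $\mathbb L'$, and $\mu Q\subseteq\frac12Q$. Thus there is a point
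$$z\in\mathbb L'\cap\tfrac12Q .$$

**One round of pruning.** Put
$$I=4\cdot8^NN\log(NW),\qquad \tau=\frac{a}{2I\cdot50^N}.$$
By (2), $\tau\ge w(\mathcal D)/H$.

Given a large $U$, take $Q$ and $z$ as above, and let $Q_0=Q\cap-Q$. Choose a maximal $\mathcal N\subseteq U$ whose points are more than $\frac1{12}$ apart in the norm with unit ball $Q_0$. The balls $u+\frac1{12}Q_0$, $u\in\mathcal N$, cover $U$. The balls $u+\frac1{24}Q_0$ are disjoint and lie in $\frac{25}{24}Q$. Fact B therefore gives $|\mathcal N|\le25^n2^n=50^n$.

Let $\mathcal H$ be the set of $u\in\mathcal N$ with $w\big(U\cap(u+\frac1{12}Q_0)\big)\ge\tau$, and put
$$U'=U\cap\big(\mathcal H+\tfrac1{12}Q_0\big).$$
Then $w(U\setminus U')<50^N\tau$. There are two cases.

*Case 1: $z+\frac14Q_0\subseteq\operatorname{conv}U'$.* Then $z+\frac14Q_0\subseteq\operatorname{conv}\mathcal H+\frac1{12}Q_0$. Comparing support functions gives $z+\frac16Q_0\subseteq\operatorname{conv}\mathcal H$. Define
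$$Z=\{(z+u)/2:\ u\in\mathcal H\}.$$
The points $z$ and $u$ lie in $\operatorname{conv}\mathcal D$ and in the same residue class modulo $2$, so $Z\subseteq\mathcal D$. Also $\operatorname{conv}Z\supseteq z+\frac1{12}Q_0$. For $p=(z+u)/2$ and $v\in U\cap(u+\frac1{12}Q_0)$, symmetry of $Q_0$ gives
$$2p-v=z+(u-v)\in z+\tfrac1{12}Q_0\subseteq\operatorname{conv}Z .$$
Hence $w(V_p(Z))\ge\tau$ for every $p\in Z$, and the lemma follows.

*Case 2: some $y\in z+\frac14Q_0$ lies outside $\operatorname{conv}U'$.* Since $y\in\frac34Q$, the symmetric body $y+\frac14Q_0$ lies in $Q$. A separating hyperplane through $y$ shows that at least half of this body's volume is outside $\operatorname{conv}U'$. By Fact B,
$$\operatorname{vol}(\operatorname{conv}U')\le\big(1-\tfrac12\,8^{-n}\big)\operatorname{vol}(Q).$$
In this case we replace $U$ by $U'$ and start another round.

**Termination.** Start from $U_0$, and suppose that Case 2 occurs in each of the first $k=\lfloor I\rfloor$ rounds. The total mass removed is less than $I\cdot50^N\tau=a/2$, so every set produced is large.

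The final set spans $E$, so its hull contains an $n$-simplex with integer vertices. This simplex has volume at least $1/n!$, because the Gram determinant of its edge vectors is a positive integer. The initial hull has diameter at most $W\sqrt N$, and so has volume at most $(W\sqrt N)^n$. It follows that
$$k\le2\cdot8^n\log\big(n!\,(W\sqrt N)^n\big)\le3\cdot8^NN\log(NW)<I-1 .$$
This contradicts $k=\lfloor I\rfloor$. Hence Case 1 occurs in some round. ∎

### Proof of Theorem 2

Put $w_0=\pi$. Given $w_i$ with total mass $s_i>0$, take $Z_i$ from Lemma 1 and write $V_p=V_p(Z_i)$. For $p\in Z_i$ and $v\in V_p$, choose a probability vector $\sigma^i_{p,v}$ on $Z_i$ with mean $2p-v$. Define a stochastic matrix on $Z_i$ by
$$P_i(p,x)=\sum_{v\in V_p}\frac{w_i(v)}{w_i(V_p)}\,\sigma^i_{p,v}(x),$$
and let $\nu_i$ be a stationary distribution of $P_i$. Set
$$\varphi_i(v,p)=\frac{s_i}H\,\nu_i(p)\,\frac{w_i(v)}{w_i(V_p)}\qquad(p\in Z_i,\ v\in V_p),$$
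and set $\varphi_i(v,p)=0$ otherwise.

Since $w_i(V_p)\ge s_i/H$, we have $\sum_p\varphi_i(v,p)\le w_i(v)$. Thus
$$w_{i+1}(v)=w_i(v)-\sum_p\varphi_i(v,p)$$
is nonnegative, and its total mass is $s_{i+1}=(1-1/H)s_i$.

Stop after $\lceil H\log T\rceil$ steps, when the remaining mass is at most $1/T$. Let $Z=\bigcup_iZ_i$, so that $|Z|\le K$. Define
$$A(v,x)=\frac1{\pi(v)}\sum_i\varphi_i(v,x),\qquad
B(v,x)=\frac1{\pi(v)}\sum_{i,p}\varphi_i(v,p)\,\sigma^i_{p,v}(x).$$

Both row sums equal the fraction of $\pi(v)$ that was removed. This proves (P1).

By stationarity,
$$\sum_{v,p}\varphi_i(v,p)\sigma^i_{p,v}(x)=\frac{s_i}H(\nu_iP_i)(x)=\frac{s_i}H\nu_i(x)=\sum_v\varphi_i(v,x).$$
Summing over $i$ proves the equality in (P2). Moreover, $q(Z)$ is the total mass removed, which is at least $1-1/T$.

Finally, $p=\frac12v+\frac12\sum_x\sigma^i_{p,v}(x)\,x$. For convex $f$ this gives
$$2f(p)-\sum_x\sigma^i_{p,v}(x)f(x)\le f(v).$$
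Multiply by $\varphi_i(v,p)/\pi(v)$ and sum over $i$ and $p$. The weights sum to at most $1$ and $f(v)\ge0$, so (P3) follows. ∎

### Proof of Lemma 3

Fix $t$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $y(x)=\mathbb E[Y_t\mid\mathcal F_t,\theta_t=x]$. By (A2), $|y-L_t|\le\beta$ on $Z$. Since $\eta|Z|\le\frac12$, we have $r\ge\eta$ and $r\ge q/2$.

**Three moment bounds.** By (P1) and (P3),
$$\mathbb E_t\widehat L_t(v)=\sum_x\big(2A(v,x)-B(v,x)\big)y(x)\le L_t(v)+3\beta.\tag{4}$$

Since $0\le L_t\le1$ and $q(Z)\ge1-1/T$, we have $\sum_xr(x)L_t(x)\le\sum_xq(x)L_t(x)+1/T+\eta K$. By (P2), it follows that
$$\mathbb E_t\langle\pi_t,\widehat L_t\rangle=\sum_xq(x)y(x)\ge\mathbb E_tL_t(\theta_t)-\eta K-\frac1T-\beta.\tag{5}$$

The entries of $A$ and $B$ lie in $[0,1]$, so $(2A-B)^2\le4A+B$ entrywise. By (P2) again,
$$\mathbb E_t\langle\pi_t,\widehat L_t^{\,2}\rangle\le\sum_{x\in Z}\frac{5q(x)}{r(x)}\le10K.\tag{6}$$

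**One step of the recursion.** Let $d_t(v)=-\log\pi_t(v)$, which lies in $[0,\ell]$. Since $r\ge\eta$, we have $\eta\widehat L_t\ge-1$. We use $e^{-u}\le1-u+u^2$ for $u\ge-1$, and $-\log(1-1/T)\le2/T$. The update rule gives
$$d_{t+1}(v)\le d_t(v)+\eta\widehat L_t(v)-\eta\langle\pi_t,\widehat L_t\rangle+\eta^2\langle\pi_t,\widehat L_t^{\,2}\rangle+\frac2T .$$
Combining this with (4)–(6) yields
$$\mathbb E_tL_t(\theta_t)-L_t(v)\le\frac{\mathbb E_t[d_t(v)-d_{t+1}(v)]}\eta+11\eta K+\frac2{\eta T}+\frac1T+4\beta.\tag{7}$$

**Summation.** Take $v=v_t$, multiply (7) by the $\mathcal F_t$-measurable factor $\Lambda_t$, and sum over $t$. On a block $[t_1,t_2]$ where $v_t=v$, monotonicity of $\Lambda_t$ gives
$$\sum_{t=t_1}^{t_2}\Lambda_t\big(d_t(v)-d_{t+1}(v)\big)\le\Lambda_{t_1}\ell+\sum_{t=t_1+1}^{t_2}(\Lambda_t-\Lambda_{t-1})\ell\le\Lambda_{T+1}\ell .$$
The left side of the lemma is therefore at most $\mathbb E\Lambda_{T+1}$ times
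$$\frac{S\ell}\eta+11\eta KT+\frac2\eta+1+4\beta T .$$
Here $S\ell/\eta=\eta KT=X$, and both $1/\eta$ and $1$ are at most $X$. The factor is thus at most $15X+4\beta T$. ∎

### Proof of Lemma 4

Define
$$\Psi_t=\frac1m\sum_{j=1}^m\Big(e^{2\alpha G_{t,j}-\alpha\bar G_{t,j}}+e^{\alpha\bar G_{t,j}}\Big).$$
Then $\Psi_0=2$ and $\Psi_T\ge\Lambda_{T+1}-1$.

Replacing $\bar G_{t,j}$ by $\bar G_{t-1,j}$ cannot decrease the $j$th summand. Indeed, if the two differ, then $\bar G_{t,j}=G_{t,j}$ and the summand equals $2e^{\alpha G_{t,j}}$. By the inequality of arithmetic and geometric means, this is at most $e^{2\alpha G_{t,j}-c}+e^c$ for every real $c$.

Since $|2\alpha(Y_{t,j}-b_j)|\le2\alpha\le1$, it follows that
$$\Psi_t-\Psi_{t-1}\le\sum_j\lambda_{t,j}\big(e^{2\alpha(Y_{t,j}-b_j)}-1\big)\le2\alpha\sum_j\lambda_{t,j}(Y_{t,j}-b_j)+4\alpha^2\Lambda_{T+1}.$$
Sum over $t$ and divide by $2\alpha$. ∎

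### Proof of Theorem 5

Let $\bar\Lambda=\mathbb E\Lambda_{T+1}$, which is finite and at least $2$. By (A2) and compliance of the plan,
$$\mathbb E\big[\lambda_{t,j}\big(f_{t,j}(\theta_t)-f_{t,j}(v_t)\big)\big]\ge\mathbb E\big[\lambda_{t,j}(Y_{t,j}-b_j)\big]-\beta\,\mathbb E\lambda_{t,j}.$$
Expand $\Lambda_tL_t$ in Lemma 3, insert this inequality, and apply Lemma 4. We obtain
$$\mathrm{Reg}+\frac{\bar\Lambda-3}{2\alpha}\le(15X+5\beta T+2\alpha T)\,\bar\Lambda .$$
Since $R\ge X\ge\sqrt T$, we have $2\alpha T=T/(2R)\le X$. The right side is therefore at most $R\bar\Lambda$. As $1/(2\alpha)=2R$, this gives
$$\mathrm{Reg}+R\bar\Lambda\le6R.\tag{8}$$

From $\bar\Lambda\ge2$ we get $\mathrm{Reg}\le4R$.

From $\mathrm{Reg}\ge-T$ and (8) we get $\bar\Lambda\le6+T/R\le T$, using $T\ge4K\ge200$ and $R\ge16$. Jensen's inequality then gives
$$e^{\alpha\,\mathrm{Viol}}\le\mathbb E\sum_je^{\alpha\bar G_{T,j}}\le m\bar\Lambda\le mT .$$
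Hence $\mathrm{Viol}\le4R\log(mT)$. ∎

### Proof of Corollary 6

Let $h=\lceil W/T\rceil$ and $\delta=h/W\le2/T$. After division by $h$, the subgrid $\mathcal D\cap h\mathbb Z^N$ is an admissible set contained in $\{0,\dots,T\}^N$.

For $v\in\mathcal D$, the box $(1-\delta)v+\delta[0,W]^N$ has side $h$, so it contains a subgrid point $v'$. This point is a convex combination of $v$, with weight $1-\delta$, and the corners of $\mathcal D$. Hence $f(v')\le f(v)+\delta$ for every convex $f:\mathcal D\to[0,1]$.

Every compliant plan thus gives a subgrid plan that is compliant for the targets $\min\{b_j+\delta,1\}$. Apply Theorem 5 on the subgrid with these targets. Returning to the original plan and targets adds at most $\delta T\le2$ to each bound. ∎

### Proof of Corollary 7

Hold each roster for $t_{\rm mix}\lceil\log_2T\rceil$ steps, and let $Y_{t,j}$ be the single-stage values at the last of these steps. Then (A1)–(A3) hold with $f_{t,j}=J_j$, $S=1$ and $\beta=1/T$. Apply Theorem 5 to the constant plan at an optimal feasible roster. For the second inequality, use $\sum_t\mathbb E[J_j(\theta_t)-b_j]\le\mathrm{Viol}+\beta T$. ∎

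### Proof of Theorem 8

Translate the grid to $\{-1,\dots,W-1\}^N$. Choose $k$ to maximize $M=\binom Nk2^k$. Then $k\ge1$, $M\ge2$ and $3^N/(N+1)\le M\le3^N$. Let $\mathcal V$ be the set of the $M$ vectors in $\{-1,0,1\}^N$ with exactly $k$ nonzero coordinates.

**A convex function in which one point can be hidden.** For integers $i\ge0$, let
$$\gamma(i)=\begin{cases}1/(k+1-i),& i\le k,\\ 2(i-k),& i>k.\end{cases}$$
Its increments are
$$\delta_i=\gamma(i+1)-\gamma(i)=\frac{\gamma(i)}{\max\{|i-k|,1\}} .$$
They are positive and nondecreasing. Put $g(x)=\gamma(\|x\|_1)$. For $v\in\mathcal V$, let $g_v$ agree with $g$ except that $g_v(v)=0$. We claim that $g_v$ is convex.

Fix a grid point $p\ne v$ and put $i=\|p\|_1$. Define a vector $s$ by $s_l=\operatorname{sign}(p_l)$ if $p_l\ne0$, and $s_l=-v_l$ otherwise. Let $a$ be the number of coordinates with $p_lv_l>0$. Then
$$s\cdot p=i,\qquad s\cdot v=2a-k,\qquad a\le\min\{i,k\}.$$
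Equality $a=i=k$ would force $p=v$. Hence
$$s\cdot(p-v)=i+k-2a\ge\max\{|i-k|,1\}.$$

Consider the affine function $h_p(x)=\gamma(i)+\delta_i(s\cdot x-i)$. It satisfies $h_p(p)=g(p)$ and $h_p(v)\le0$. It also satisfies $h_p\le g$ on the grid, because $s\cdot x\le\|x\|_1$ and $\gamma$ has positive nondecreasing increments. Therefore $g_v=\max\{0,\max_{p\ne v}h_p\}$ on the grid, which proves the claim.

**The testing argument.** Let $\varepsilon=\frac18\sqrt{M/T}$. Since $g\le2NW$ and $T\ge MN^2W^2$, the costs $\frac14+\varepsilon g$ and $\frac14+\varepsilon g_v$ take values in $[\frac14,\frac34]$. Let $\mathbb P_0$ and $\mathbb P_v$ be the laws of the interaction when the observations are Bernoulli with these means. Let $n_v$ be the number of plays of $v$.

Choose $v\in\mathcal V$ with $\mathbb E_0n_v\le T/M$. The two costs differ only at $v$, where they differ by $\varepsilon$. By the chain rule for relative entropy,
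$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_v)\le\frac{16}3\varepsilon^2\,\frac TM=\frac1{12}.$$
Pinsker's inequality bounds the total variation distance by $\frac14$. Hence $\mathbb E_vn_v\le T/M+T/4\le3T/4$.

Under $\mathbb P_v$, each play of a roster other than $v$ costs at least $\varepsilon/(k+1)$ more than $v$. The regret is therefore at least
$$\frac{\varepsilon T}{4(N+1)}=\frac{\sqrt{MT}}{32(N+1)}\ge\frac{\sqrt{3^NT}}{32(N+1)^{3/2}}.\qquad∎$$
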